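# Compression versus Leakage in Zero-Error Source Coding: Tight Worst-Case Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much compression must be given up to make the maximal leakage of a zero-error source code nearly optimal. For a confusion graph $\Gamma$ and $t$ source symbols, Liu *et al.* showed that the least leakage is $t\log\chi_f(\Gamma)$. They left open whether variable-length codes face a compression–leakage trade-off. We show that there is none at the level of leakage rates, but that one can appear when the leakage must be within $2^{-tE}$ of its optimum. Let $\Delta$ be the gap between $\log\chi_f(\Gamma)$ and the graph entropy of the memoryless source. For $E\le\Delta$, the rate penalty is zero. For $E>\Delta$, its supremum over all graphs and sources with gap $\Delta$ is exactly $\Delta+2E$. We also determine the entire trade-off for connected bipartite graphs.

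At finite length, a leakage within $\log(1+\delta)$ of the optimum costs a fixed-length code $\log(t\ln N/\delta^2)+O(1)$ extra bits in the worst case over graphs with at most $N$ vertices, provided that $0<\delta\le1$ and $N\ge(2t/\delta)^{200}$. For $N\ge(2t)^{200}$, the same construction shows that Lovász's bound on the chromatic number of a $t$-th OR power is tight up to a constant factor.

## I. Introduction

We investigate the price, in transmitted bits, of minimizing what a zero-error source code reveals to an eavesdropper.

In Körner's model [1], a confusion graph $\Gamma$ joins the source symbols that the receiver must tell apart. The best fixed-length rate is $\log\chi_f(\Gamma)$, where $\chi_f$ is the fractional chromatic number. The best variable-length rate for a memoryless source $P$ is the graph entropy $H_\Gamma(P)$ [1], [2].

Liu *et al.* [3] added a guessing adversary and measured its gain by maximal leakage [4], [5]. They proved that the least leakage for $t$ symbols is exactly $t\log\chi_f(\Gamma)$, and that a scalar stochastic mapping attains it. They noted that this mapping may compress poorly, and left open whether variable-length coding involves a trade-off between compression and leakage [3, Remark 1].

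A small example shows the tension. A sensor reads $1$, $2$, $3$ or $4$, and the receiver must distinguish readings that differ by at least two. The encoder may therefore report $\{1,2\}$, $\{2,3\}$ or $\{3,4\}$. Suppose that the reading is almost always $2$ or $3$, with equal probabilities. A good compressor nearly always reports $\{2,3\}$ and sends very little. A code with optimal leakage never reports $\{2,3\}$, and sends one bit per symbol. We will see that the best rate jumps from one value to the other as the leakage requirement is tightened.

Later work on index coding [6], [7] concerns leakage rates, whereas we measure the unnormalized distance to the optimum. The closest earlier results come from covering problems. Lovász's bound [8] gives $\chi(\Gamma^{\lor t})\le(1+t\ln n)\chi_f(\Gamma)^t$ for a graph on $n$ vertices. Althöfer [9] and Lipton and Young [10] obtained sparse near-optimal solutions of linear programs by sampling. Klein and Young [11] used random set systems to show that such sampling bounds are optimal for unstructured packing and covering programs. Our lower bounds must hold for powers of a single graph, with every independent set available to the encoder.

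The problem is also related to soft covering. There, Yagli and Cuff [12] found the exact exponent of random codebooks, and He *et al.* [13] gave a converse for all codebooks and showed that random ones can be suboptimal. Our converses apply to all stochastic mappings.

*Contributions and organization:* Section II defines the excess leakage and its cost. Our results are as follows.

1) In Section III, we show that an excess leakage of $2^{-tE}$ is free when $E\le\Delta=\log\chi_f(\Gamma)-H_\Gamma(P)$. Beyond this threshold, the worst-case rate penalty is exactly $\Delta+2E$. We obtain the exact trade-off for connected bipartite graphs, and determine it within $\log 6$ bits for an explicit family of graphs and sources.

2) In Section IV-A, we find the worst-case number of codewords at finite length up to a constant factor, when the alphabet may be polynomially large in $t/\delta$. For alphabets of size at most $N$, with $N\ge(2t)^{200}$, the best deterministic code can leak $\log(t\ln N)-O(1)$ bits more than the best stochastic one.

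3) In Section IV-B, we show that exactly optimal leakage on an odd cycle rules out fixed-length compression altogether.

We do not determine the trade-off for every individual graph. The graphs in Section IV-A depend on $t$, and we leave open whether the factor $t$ is necessary for a fixed graph.

*Notation:* Logarithms are binary, except for $\ln$, and $h_2$ is the binary entropy function. For a weight function $w$ and a set $A$, we write $w(A)=\sum_{a\in A}w(a)$. For a family $\mathcal T$ of sets, $\mathcal T^t$ is the family of products $T_1\times\dots\times T_t$ with all $T_i\in\mathcal T$. Graph-theoretic notions are collected in Appendix A.

## II. System Model and Problem Formulation

**Source coding with confusion graph $\Gamma$:** The source $X^t$ is i.i.d. with a full-support distribution $P$ on $\mathcal X=V(\Gamma)$, where $n=|\mathcal X|\ge2$. Two sequences are adjacent in the OR power $\Gamma^{\lor t}$ if they are adjacent in some coordinate. A mapping $P_{Y|X^t}$ to a finite alphabet $\mathcal Y$ is *valid* if $\{x^t:P_{Y|X^t}(y|x^t)>0\}$ is independent in $\Gamma^{\lor t}$ for every $y$. We abbreviate $\chi_f(\Gamma)$ to $\chi_f$, and write $\mathcal I$ for the family of maximal independent sets of $\Gamma$.

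**Excess leakage:** The maximal leakage is
$$L^t=\log\sum_{y}\max_{x^t}P_{Y|X^t}(y|x^t).$$
Its minimum over valid mappings is $t\log\chi_f$ [3, Section III]. We define the *excess* $\delta\ge0$ of a valid mapping by
$$L^t=t\log\chi_f+\log(1+\delta).$$

**Compression cost:** For fixed-length coding, let $M_t(\delta)$ be the least number of codewords of a valid mapping with excess at most $\delta$.

For variable-length coding, the cost is $H(Y)$, which is within one bit of the best expected length of a prefix code. For $E>0$, define
$$\mathcal R(E)=\inf\ \liminf_{t\to\infty}\frac1tH(Y),$$
where the infimum is over sequences of valid mappings with excess $\delta_t\le2^{-tE+o(t)}$. The *gap* of the pair $(\Gamma,P)$ is
$$\Delta=\log\chi_f-H_\Gamma(P)\ge0 .$$

**Normalized mappings:** Every coordinate projection of an independent set of $\Gamma^{\lor t}$ is independent in $\Gamma$. Hence the sequences mapped to $y$ lie in some $T(y)\in\mathcal I^t$. Replacing $Y$ by $T(Y)$ merges codewords, so it does not increase $|\mathcal Y|$, $H(Y)$ or $L^t$ [3, Lemma 1].

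In all converses we therefore assume that the mapping is *normalized*, meaning that $X^t\in Y\in\mathcal I^t$. Set $\lambda(T)=\max_{x^t}P_{Y|X^t}(T|x^t)$. Then
$$P_{Y|X^t}(T|x^t)\le\lambda(T)\mathbf 1\{x^t\in T\},\qquad \sum_{T\ni x^t}\lambda(T)\ge1,\qquad \lambda(\mathcal I^t)=(1+\delta)\chi_f^t. \tag{1}$$

## III. Compression–Leakage Trade-off: Characterization

Our main result gives the largest possible rate penalty.

**Theorem 1.** For every $\Delta\ge0$ and $E>0$,
$$\sup_{(\Gamma,P)\text{ with gap }\Delta}\big[\mathcal R(E)-H_\Gamma(P)\big]=\begin{cases}0,&E\le\Delta,\\ \Delta+2E,&E>\Delta.\end{cases}$$

We prove it in three steps: a coding scheme, a converse that explains the threshold, and a family of graphs on which the scheme is nearly optimal.

### A. Achievability

**Theorem 2.** For every $\Gamma$, the following hold.

(a) For $t\ge1$ and $0<\delta\le1$, we have $M_t(\delta)\le10\,\chi_f^t\,t\ln n/\delta^2$. Also, $M_t(0)\le n^t$.

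(b) For $t\ge2$ and $0<\delta\le1$, one valid mapping with excess at most $\delta$ satisfies, for all $P$,
$$H(Y)\le tH_\Gamma(P)+3\log(1/\delta)+O(\log t).$$
The implied constant depends only on $n$.

(c) If $0<E\le\Delta$, then $\mathcal R(E)=H_\Gamma(P)$. For every $E>0$,
$$\mathcal R(E)\le\min\{\log\chi_f+2E,\ \log n\}. \tag{2}$$

The proof is in Appendix B. Taking $\delta=1/t$ in (b) shows that the optimal variable-length rate is compatible with vanishing excess leakage, even when $P$ is unknown.

### B. A Converse for Every Graph

By linear programming duality, there is a distribution $\omega$ on $\mathcal X$ with $\omega(T)\le1/\chi_f$ for every $T\in\mathcal I$. Fix one. Call $T$ *tight* if equality holds, and let $\mathcal T_\omega$ be the family of tight sets. By complementary slackness, $\mathcal T_\omega$ covers $\mathcal X$.

For any $\mathcal T\subseteq\mathcal I$ that covers $\mathcal X$, let $H_{\mathcal T}(P)$ denote the graph entropy computed using only the sets in $\mathcal T$ (see Appendix A).

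**Theorem 3.** If $E>\Delta$, then $\mathcal R(E)\ge H_{\mathcal T_\omega}(P)$.

Thus $\mathcal R$ jumps at $E=\Delta$ whenever $H_{\mathcal T_\omega}(P)>H_\Gamma(P)$. The proof uses two lemmas. The first is a weighted form of the strong converse for graph entropy [1].

**Lemma 1.** Let $\mathcal T\subseteq\mathcal I$ cover $\mathcal X$.

(a) If $R<H_{\mathcal T}(P)$ and $w_t$ are nonnegative weights on $\mathcal T^t$ with total at most $2^{tR}$, then
$$\mathbb E\min\Big\{1,\sum_{T\ni X^t}w_t(T)\Big\}\to0 .$$

(b) If normalized mappings satisfy $\Pr(Y\in\mathcal T^t)\to1$, then $\liminf H(Y)/t\ge H_{\mathcal T}(P)$.

*Proof:* Let $\mu$ attain $H_{\mathcal T}(P)$, and put $\pi(x)=\sum_{T\ni x}\mu(T)>0$. Moving $\mu$ towards any $T\in\mathcal T$ cannot reduce the objective. Differentiating gives $\sum_{x\in T}P(x)/\pi(x)\le1$.

Choose $R<R'<H_{\mathcal T}(P)$, and let $B=\{x^t:\prod_i\pi(x_i)\le2^{-tR'}\}$. The law of large numbers gives $P^t(B)\to1$. For $T\in\mathcal T^t$,
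$$P^t(T\cap B)\le2^{-tR'}\prod_{i}\sum_{x\in T_i}\frac{P(x)}{\pi(x)}\le2^{-tR'}.$$
The expectation in (a) is therefore at most $1-P^t(B)+2^{t(R-R')}$, which tends to zero.

For (b), give weight one to each $T\in\mathcal T^t$ with $P_Y(T)\ge2^{-tR}$. By (a), the total probability of these codewords tends to zero. Hence $H(Y)\ge(1-o(1))tR$ for every $R<H_{\mathcal T}(P)$. ∎

**Lemma 2.** If $E>\Delta$, normalized mappings with excess $\delta_t\le2^{-tE+o(t)}$ satisfy $\Pr(Y\in\mathcal T_\omega^t)\to1$.

*Proof:* Choose $\gamma>0$ such that every non-tight $T\in\mathcal I$ has $\omega(T)\le(1-\gamma)/\chi_f$. Averaging the middle inequality of (1) over $\omega^t$ gives
$$1\le\sum_T\lambda(T)\,\omega^t(T)\le1+\delta_t-\gamma\,\chi_f^{-t}\,\lambda(\mathcal I^t\setminus\mathcal T_\omega^t). \tag{3}$$
The codewords outside $\mathcal T_\omega^t$ thus have total weight at most $\delta_t\chi_f^t/\gamma$. The exponential rate of this weight is at most $\log\chi_f-E<H_\Gamma(P)$. Apply Lemma 1(a), with $\mathcal T=\mathcal I$, to these weights and use the first inequality of (1). ∎

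*Proof of Theorem 3:* Combine Lemmas 1(b) and 2. ∎

**Corollary 1.** If $\Gamma$ is connected and bipartite, with sides $V_1$ and $V_2$, then
$$\mathcal R(E)=\begin{cases}H_\Gamma(P),&0<E\le1-H_\Gamma(P),\\ h_2(P(V_1)),&E>1-H_\Gamma(P).\end{cases}$$

*Proof:* Here $\chi_f=2$. Take $\omega$ proportional to the degree. A tight set contains exactly one end of each edge, so by connectivity it is $V_1$ or $V_2$. Hence $H_{\mathcal T_\omega}(P)=h_2(P(V_1))$. Reporting the side of each symbol attains this rate with zero excess. The claim now follows from Theorems 2(c) and 3. ∎

The sensor in Section I is the case of the path $3-1-4-2$.

### C. Graphs That Approach the Upper Bound

**Theorem 4.** Let $r\ge1$ and $m=3^r$. There is a graph $G_r$ with $n=3m(m-1)$ vertices and $\chi_f=3m/2$ that has the following property. For every $\Delta\in[0,\log\frac32)$, some full-support source has gap $\Delta$ and satisfies
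$$\mathcal R(E)\ge\log\chi_f+\Big(1-\frac{\log6}{\log4m}\Big)\min\{2E,\ \log4m\}\quad\text{for all }E>\Delta. \tag{4}$$

If $2E\le\log4m$, the right side of (4) is at least $\log\chi_f+2E-\log6$. Otherwise it equals $2\log m\ge\log n-\log3$. So (4) is always within $\log6$ of (2).

We first give a way to turn a set system into a graph whose independent sets are easy to describe. It will be used again in Section IV.

**Definition 1.** A *triangle-free geometry* consists of points and $b$ lines such that:

- each line has $m$ points, and each point lies on $q\ge2$ lines;
- two distinct lines share at most one point;
- no three lines meet pairwise in three distinct points.

Label the points of each line bijectively by an $m$-element set $Z$. Let $\mathcal F$ be a nonempty multiset of subsets of $Z$, each of size $pm$ with $p>1/2$. Assume that every $z\in Z$ lies in a fraction $p$ of them.

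The *associated graph* has a vertex $(\ell,S)$ for each line $\ell$ and each $S\in\mathcal F$. This vertex represents the points of $\ell$ with labels in $S$. Two vertices are adjacent if their point sets are disjoint.

A *star* is the set of all vertices containing a given point. A *line set* is the set of all vertices on a given line. Both are independent, the latter because $p>1/2$.

**Lemma 3.** Every maximal independent set of the associated graph is a star or a line set, and $\chi_f=b/(pq)$. For the uniform distribution $\omega$, the tight sets are exactly the stars.

*Proof:* Suppose that an independent set uses two different lines. They meet in a point $v$. Any other line it uses meets both, and so passes through $v$, since there are no triangles. Each vertex of the set must intersect a vertex on a different line, which can happen only at $v$. The set is therefore contained in the star of $v$.

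A star has uniform mass $pq/b$, and a line set has the smaller mass $1/b$. Thus $\chi_f\ge b/(pq)$. Giving weight $1/(pm)$ to each of the $bm/q$ stars attains this bound. ∎

The next lemma extracts a fractional cover of the set system from an arbitrary block code. A *box* is a product of members of $\mathcal F$.

**Lemma 4.** Consider a normalized mapping for the associated graph with excess at most $\delta$, and let $1\le d\le t$. There is a random nonnegative measure $\nu$ on $Z^d$ with the following properties.

(a) Always, $\nu(B)\ge p^d$ for every box $B\subseteq Z^d$, and $\nu(Z^d)\ge1$.

(b) $\mathbb E\,\nu(Z^d)\le1+\delta$.

(c) For every set $\mathcal C$ of products of $t$ stars, there is a random set $D\subseteq Z^d$ with
$$\mathbb E\,\nu(D)\ge\lambda(\mathcal C)\chi_f^{-t},\qquad \mathbb E|D|\le p^{-d}|\mathcal C|\chi_f^{-t}.$$

(d) If $q\ge m$, then $\mathbb E|\operatorname{supp}\nu|\le p^{-d}|\mathcal Y|\chi_f^{-t}$.

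*Proof:* For $T\in\mathcal I$ and a line $\ell$, define a measure $\nu_{T,\ell}$ on $Z$ as follows.

- If $T$ is the star of a point of $\ell$, put mass $p$ on the label of that point.
- If $T$ is the line set of $\ell$, put mass $1/m$ on every label.
- Otherwise, let the measure be zero.

For $S\in\mathcal F$, we then have $\nu_{T,\ell}(S)=p\,\mathbf 1\{(\ell,S)\in T\}$. For a uniformly random $\ell$, the expected total mass is $\omega(T)\le1/\chi_f$, with equality for stars. The expected support size is $q/b=1/(p\chi_f)$ for a star and $m/b$ for a line set.

Choose lines $\ell_1,\dots,\ell_d$ and vertices $x_{d+1},\dots,x_t$ uniformly and independently. Set
$$\nu=\sum_{T\in\mathcal I^t}\lambda(T)\Big(\prod_{i>d}\mathbf 1\{x_i\in T_i\}\Big)\bigotimes_{i\le d}\nu_{T_i,\ell_i}.$$
Applying (1) to the sequence $((\ell_1,S_1),\dots,(\ell_d,S_d),x_{d+1},\dots,x_t)$ gives $\nu(S_1\times\dots\times S_d)\ge p^d$. The average of $\nu(B)$ over all boxes is $p^d\nu(Z^d)$. This proves (a).

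The term indexed by $T$ has expected mass at most $\lambda(T)\chi_f^{-t}$, with equality for products of stars. This proves (b).

The same term has expected support size at most $p^{-d}\chi_f^{-t}$ if $T$ is a product of stars or if $q\ge m$. Summing gives (d). For (c), let $D$ be the union of the supports of the terms indexed by $\mathcal C$. ∎

To define $G_r$, take $Z=\mathbb F_3^r$ and let $\mathcal F$ consist of the complements of its $3(m-1)/2$ affine hyperplanes. Use the rows and columns of the grid $Z\times Z$ as lines. Then $p=2/3$, $q=2$ and $b=2m$, which give the values of $n$ and $\chi_f$ in Theorem 4.

We show next that small excess prevents the weights $\lambda$ from concentrating on few codewords. The proof applies the usual Parseval argument for small-bias distributions [14] to the measure $\nu$.

**Lemma 5.** Consider a normalized mapping for $G_r$ with excess at most $\delta$. If $\mathcal C$ is a set of at most $K\chi_f^t$ products of stars, then for every $1\le d\le t$,
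$$\lambda(\mathcal C)\chi_f^{-t}\le\delta+K\Big(\frac{3}{2m}\Big)^d+\big(6^d\delta^2K\big)^{1/3}. \tag{5}$$

*Proof:* Take $\nu$ and $D$ from Lemma 4, and write $\nu(Z^d)=1+\varepsilon$. Then $\varepsilon\ge0$ and $\mathbb E\varepsilon\le\delta$.

Fix a nonzero $\xi\in Z^d$. Put $\xi_i'=\xi_i$ when $\xi_i\ne0$, and let $\xi'_i$ be any nonzero vector otherwise. For $a\in\mathbb F_3^d$, consider the box
$$B_a=\prod_{i\le d}\{z\in Z:\langle\xi_i',z\rangle\ne a_i\}.$$
Each point lies in exactly $2^d$ of these $3^d$ boxes. Hence
$$\sum_a\big(\nu(B_a)-(2/3)^d\big)=2^d\varepsilon, \tag{6}$$
and every summand is nonnegative.

Let $\zeta=e^{2\pi\mathrm i/3}$. For $v\in\mathbb F_3$,
$$\zeta^v=-\sum_{c\in\mathbb F_3}\zeta^c\,\mathbf 1\{v\ne c\},\qquad 1=\frac12\sum_{c\in\mathbb F_3}\mathbf 1\{v\ne c\}.$$
Use the first identity in the coordinates with $\xi_i\ne0$, and the second in the others. This writes the character $z\mapsto\zeta^{\langle\xi,z\rangle}$ as $\sum_ac_a\mathbf 1_{B_a}$ with $|c_a|\le1$. Moreover, $\sum_ac_a=0$ because some $\xi_i$ is nonzero. By (6),
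$$\Big|\sum_z\nu(z)\zeta^{\langle\xi,z\rangle}\Big|=\Big|\sum_ac_a\big(\nu(B_a)-(2/3)^d\big)\Big|\le2^d\varepsilon .$$

Parseval's identity now gives $\sum_z(\nu(z)-(1+\varepsilon)m^{-d})^2\le4^d\varepsilon^2$. By Cauchy–Schwarz,
$$\nu(D)\le(1+\varepsilon)|D|m^{-d}+2^d\varepsilon\sqrt{|D|}.$$
We also have $\nu(D)\le1+\varepsilon$ and $|D|\le m^d$. Therefore
$$\begin{aligned}\nu(D)&\le\varepsilon+|D|m^{-d}+\min\{1,\,2^d\varepsilon\sqrt{|D|}\}\\&\le\varepsilon+|D|m^{-d}+(2^d\varepsilon)^{2/3}|D|^{1/3}.\end{aligned}$$
Take expectations, apply Hölder's inequality to the last term, and use $\mathbb E|D|\le(3/2)^dK$. This yields (5). ∎

*Proof of Theorem 4:* For $0<\theta\le1/2$, let $P_\theta$ choose a uniform column vertex with probability $\theta$, and a uniform row vertex otherwise. Every star has $P_\theta$-mass exactly $1/\chi_f$.

At $\theta=1/2$, every independent set has mass at most $1/\chi_f$, so the gap is zero by Jensen's inequality. Coloring each vertex by its line gives $H_{G_r}(P_\theta)\le\log m+h_2(\theta)$, so the gap is at least $\log\frac32-h_2(\theta)$. By continuity, every $\Delta\in[0,\log\frac32)$ is the gap of some $P_\theta$. Fix this source and $E>\Delta$.

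Let $\rho>0$ be smaller than the second term on the right side of (4). Equivalently, with $k=2m/3$,
$$\rho<\log k\qquad\text{and}\qquad\rho+\frac{\rho}{\log k}\log6<2E.$$
We can thus choose $\tau\in(\rho/\log k,\,1)$ with $\rho+\tau\log6<2E$.

Consider normalized mappings with excess at most $2^{-tE+o(t)}$. Let $\mathcal C$ contain the products of stars $T$ with $P_Y(T)\ge\chi_f^{-t}2^{-t\rho}$. Apply Lemma 5 with $K=2^{t\rho}$ and $d=\lceil\tau t\rceil$. All three terms on the right side of (5) tend to zero. By (1),
$$\Pr(Y\in\mathcal C)\le\sum_{T\in\mathcal C}\lambda(T)P_\theta^t(T)=\lambda(\mathcal C)\chi_f^{-t}\to0 .$$
By Lemmas 2 and 3, $Y$ is a product of stars with probability tending to one. Hence $P_Y(Y)<\chi_f^{-t}2^{-t\rho}$ with probability tending to one, and
$$H(Y)\ge(1-o(1))\,t\,(\log\chi_f+\rho).$$
Letting $\rho$ increase to its bound proves (4). ∎

*Proof of Theorem 1:* Choose an integer $j\ge1$ with $\Delta/j<\log\frac32$. Let $P$ be the source on $G_r$ with gap $\Delta/j$ from Theorem 4. Both $\log\chi_f$ and graph entropy are additive under OR powers, so $(G_r^{\lor j},P^j)$ has gap $\Delta$. The supremum is thus over a nonempty class. Theorem 2(c) settles the case $E\le\Delta$ and gives the upper bound for $E>\Delta$.

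Now let $E>\Delta$. A length-$t$ mapping for $G_r^{\lor j}$ is a length-$jt$ mapping for $G_r$ with the same excess. At lengths not divisible by $j$, insert any mapping with zero excess. This shows that $\mathcal R(E)$ for $(G_r^{\lor j},P^j)$ is at least $j$ times $\mathcal R(E/j)$ for $(G_r,P)$. By (4), for large $r$ its rate penalty is at least
$$\Delta+2E\Big(1-\frac{\log6}{\log4m}\Big).$$
Let $r\to\infty$. ∎

**Remark 1.** Since $\log|\mathcal Y|\ge H(Y)$, the case $\Delta=0$ and Theorem 2(a) show that the worst-case fixed-length penalty is exactly $2E$. Letting $\Delta$ increase to $E$ shows that the worst-case variable-length penalty is exactly $3E$. In particular, the constant $3$ in Theorem 2(b) cannot be reduced.

## IV. Extensions to Finite Length: Near-Optimal and Exactly Optimal Leakage

### A. Cost for the Case of Near-Optimal Leakage

Section III shows that the power of $\delta$ in Theorem 2(a) is the best possible. We now show that the whole bound is tight, up to a constant, for sufficiently large alphabets.

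**Theorem 5.** There is an absolute constant $c>0$ such that the following hold for every $t\ge1$.

(a) If $N\ge(2t)^{200}$, some graph with at most $N$ vertices has
$$\chi(\Gamma^{\lor t})\ge c\,\chi_f^t\,t\ln N .$$

(b) If $0<\delta\le1$ and $N\ge(2t/\delta)^{200}$, some graph with at most $N$ vertices has
$$M_t(\delta)\ge c\,\chi_f^t\,\frac{t\ln N}{\delta^2}.$$

The proof is in Appendix C. We have not optimized the exponent $200$.

**Corollary 2.** For $0<\delta\le1$ and $N\ge(2t/\delta)^{200}$,
$$\max_{|V(\Gamma)|\le N}\big[\log M_t(\delta)-t\log\chi_f\big]=\log t+\log\log N+2\log\frac1\delta+O(1).$$
For $N\ge(2t)^{200}$, the largest difference between the optimal deterministic and stochastic leakages, over graphs with at most $N$ vertices, is $\log t+\log\log N+O(1)$. Both error terms are bounded by absolute constants.

*Proof:* The first claim follows from Theorems 2(a) and 5(b). A deterministic mapping leaks the logarithm of the number of codewords it uses, so its optimal leakage is $\log\chi(\Gamma^{\lor t})\le\log M_t(1)$. Apply Theorems 2(a) and 5(a). ∎

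### B. Cost for the Case of Exactly Optimal Leakage

The bound $M_t(0)\le n^t$ is attained even by graphs with $\chi_f$ arbitrarily close to $2$.

**Proposition 1.** Let $\Gamma$ be the cycle of length $n=2k+1\ge3$, so that $\chi_f=2+1/k$. Every valid mapping with zero excess has at least $n^t$ codewords, and satisfies $H(Y)\ge t\log k$ for every $P$.

*Proof:* Normalize the mapping and take $\omega$ uniform. The tight sets are the $n$ rotations $T_j=j+\{0,2,\dots,n-3\}$ in $\mathbb Z_n$. With zero excess, (3) shows that $\lambda$ is supported on products of these sets. It also shows that $\sum_{T\ni x^t}\lambda(T)=1$ for every $x^t$.

We have $\sum_j\mathbf 1_{T_j}=k\mathbf 1$ and $\mathbf 1_{T_j}+\mathbf 1_{T_{j+1}}=\mathbf 1-\mathbf 1_{\{j-1\}}$. The vectors $\mathbf 1_{T_j}$ therefore form a basis of $\mathbb R^n$, and their tensor products form a basis of $\mathbb R^{n^t}$. So the only solution is $\lambda=k^{-t}$ on all $n^t$ products. By (1), each sequence is mapped uniformly to $k^t$ codewords. Hence $H(Y)\ge H(Y|X^t)=t\log k$. ∎

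## Appendix A: Basic Graph-Theoretic Notions

A *fractional coloring* assigns nonnegative weights to $\mathcal I$ so that every vertex receives total weight at least one. Its least total weight is $\chi_f(\Gamma)$. Requiring integer weights gives the chromatic number $\chi(\Gamma)$. We have $\chi_f(\Gamma^{\lor t})=\chi_f(\Gamma)^t$ [15].

For a family $\mathcal T\subseteq\mathcal I$ covering $\mathcal X$, define
$$H_{\mathcal T}(P)=\min_\mu\sum_xP(x)\log\frac1{\sum_{T\ni x}\mu(T)},$$
where $\mu$ ranges over distributions on $\mathcal T$. The graph entropy is $H_\Gamma(P)=H_{\mathcal I}(P)$ [16].

This formula shows that $H_\Gamma$ is concave, and hence continuous on full-support distributions. Taking $\mu$ from an optimal fractional coloring gives $H_\Gamma(P)\le\log\chi_f$. Taking it from a proper coloring $f$ gives $H_\Gamma(P)\le H(f(X))$. Finally, $H_{\Gamma^{\lor t}}(P^t)=tH_\Gamma(P)$ [1], [2].

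## Appendix B: Proof of Theorem 2

*Part (a).* We use the sampling argument of [9], [10]. Normalize an optimal fractional coloring to a distribution $\mu$. Draw
$$M=\lfloor8\chi_f^t\,t\ln n/\delta^2\rfloor+1\le10\chi_f^t\,t\ln n/\delta^2$$
product sets independently from $\mu^t$. Each contains a given sequence with probability at least $\chi_f^{-t}$.

Put $K=M\chi_f^{-t}$. Since $\delta/(1+\delta)\ge\delta/2$, the Chernoff bound shows that a given sequence lies in fewer than $K/(1+\delta)$ samples with probability at most $e^{-\delta^2K/8}<n^{-t}$. Fix an outcome in which this happens for no sequence. Map each sequence uniformly to the indices of the samples containing it. Then
$$2^{L^t}\le M(1+\delta)/K=(1+\delta)\chi_f^t.$$

For zero excess, note that the fractional coloring program has $n$ covering constraints. It therefore has an optimal solution with at most $n$ nonzero weights. Map each symbol independently to a set containing it, with probability proportional to the weight of that set. Each such probability is at most the weight, so $L^t\le t\log\chi_f$.

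*Part (b).* Let $Q$ be a type of length $t$, and let $\mu_Q$ attain $H_\Gamma(Q)$. A sample from $\mu_Q^t$ contains any given sequence of type $Q$ with probability $2^{-tH_\Gamma(Q)}$. By a union bound, the type class can be covered by at most $(1+t\ln n)2^{tH_\Gamma(Q)}$ independent sets.

Put $J=2(t+1)^n(1+t\ln n)$, and call $Q$ *light* if $2^{tH_\Gamma(Q)}\le\delta\chi_f^t/J$. Encode each light type deterministically with its own cover. Together, these codewords contribute at most $\delta\chi_f^t/2$ to $2^{L^t}$. Encode all other sequences with one mapping from part (a) with excess at most $\delta/2$. The total excess is at most $\delta$.

A type $Q$ that is not light uses at most
$$40\chi_f^t\,t\ln n/\delta^2\le40J\,t\ln n\cdot2^{tH_\Gamma(Q)}/\delta^3$$
codewords. Let $\hat Q$ be the type of $X^t$. Then $H(Y)\le n\log(t+1)+H(Y|\hat Q)$, and concavity gives $\mathbb EH_\Gamma(\hat Q)\le H_\Gamma(P)$. This proves (b).

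*Part (c).* Inequality (2) follows from (a). Lemma 1(b), with $\mathcal T=\mathcal I$, gives $\mathcal R(E)\ge H_\Gamma(P)$.

For $E\le\Delta$, use the mapping in (b) with $\delta=\min\{1,2^{-tE+t^{2/3}}\}$. Let $\mu$ attain $H_\Gamma(P)$, and put $\pi(x)=\sum_{T\ni x}\mu(T)$. Then
$$tH_\Gamma(\hat Q)\le\sum_i\log\frac1{\pi(X_i)}.$$
The sum has mean $tH_\Gamma(P)\le t\log\chi_f-tE$ and variance $O(t)$. By Chebyshev's inequality, $\hat Q$ is light with probability tending to one. Light types contribute at most $tH_\Gamma(P)+O(\log t)$ to $H(Y|\hat Q)$, and the others contribute $o(t)$. ∎

## Appendix C: Proof of Theorem 5

We apply Definition 1 to sets that omit a fraction $1/(4t)$ of $Z$. If a code has few codewords, the omitted sets can be chosen to remove more than their share of its weight in every coordinate. The gains then accumulate over all $t$ coordinates. As in [11], the set system is random.

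For integers $1\le s\le m$, write
$$\phi(u,a)=\binom ua\binom{m-u}{s-a}\Big/\binom ms .$$
This is the probability that a uniform $s$-subset of $Z=\mathbb Z_m$ meets a given $u$-set in exactly $a$ points.

**Lemma 6.** Let $m\ge2$ and $0<\eta\le1$. There is a nonempty, translation-invariant multiset $\mathcal A$ of at most $m^4/\eta$ subsets of $Z$, each of size $s$, with the following property. If $1\le u\le m$ and $\phi(u,a)\ge\eta$, then for every nonnegative $w$ supported on at most $u$ points, some $A\in\mathcal A$ satisfies
$$w(A)\ge\frac au\,w(Z). \tag{7}$$

*Proof:* Fix $w$ and a $u$-set $U$ containing its support, and order $U$ cyclically. Among the $u$ rotations of any $a$-subset of $U$, at least one has weight at least $(a/u)w(Z)$. So a uniform $s$-subset satisfies (7) with probability at least $\phi(u,a)/u\ge\eta/m$.

Each condition (7) is a linear threshold function of $\mathbf 1_A\in\{0,1\}^m$. For $m\ge2$ there are at most $2^{m^2}$ such functions [17]. Draw $\lfloor m^3/\eta\rfloor$ independent uniform $s$-subsets. The probability that some required condition is met by none of them is at most $2^{m^2}e^{1-m^2}<1$. Fix a successful outcome and take all $m$ translates of each set. ∎

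**The graph.** In part (a), set $\delta=1$. In each part we will choose $s$ so that
$$m=4ts\le t\ln N/\delta^2 .$$
Apply Lemma 6 with $\eta=1/(em\sqrt N)$, and let $\mathcal F$ consist of the complements of the members of $\mathcal A$. Then $p=1-1/(4t)$ and $p^t\ge3/4$.

For the geometry, we use a truncation of Wenger's construction [18]. Choose a prime $q\in[m,2m]$. The points are $\{0,\dots,m-1\}\times\mathbb F_q^2$, and the $q^3$ lines are
$$\{(j,\ \beta+j\alpha,\ \gamma+j\alpha^2):0\le j<m\},\qquad\alpha,\beta,\gamma\in\mathbb F_q .$$
Each point lies on $q$ lines, and two lines share at most one point. A triangle would give a linear dependence among three distinct vectors $(1,\alpha,\alpha^2)$, which the Vandermonde determinant excludes.

Since $t/\delta^2\le N^{0.01}$ and $N\ge2^{200}$, the number of vertices of the associated graph is at most
$$8m^3\cdot m^4/\eta=8e\,m^8\sqrt N\le8e(\ln N)^8N^{0.58}\le N .$$

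Given a normalized mapping, take $\nu$ from Lemma 4 with $d=t$. As $q\ge m$,
$$|\mathcal Y|\ge\tfrac34\,\chi_f^t\ \mathbb E|\operatorname{supp}\nu| . \tag{8}$$

**Part (a).** Take $s=\lfloor\frac14\ln N\rfloor$. For $1\le u\le m/4$, put
$$a=a(u)=\min\big\{u,\ \lceil s\sqrt{u/m}\rceil\big\}.$$
Write $(x)_j$ for the falling factorial. Using $(u)_a\ge(u/e)^a$ and $m-u-s\ge m/2$, we get
$$\phi(u,a)=\binom sa\frac{(u)_a\,(m-u)_{s-a}}{(m)_s}\ge\Big(\frac u{em}\Big)^a2^{-s}\ge\frac{e^{-2s}}{em}\ge\eta .$$
The second inequality uses $a\le s\sqrt{u/m}+1$ and the bound $\sqrt v\ln(e/v)\le2/\sqrt e<2-\ln2$ for $0<v\le1$.

Suppose that some outcome has $|\operatorname{supp}\nu|\le m/64$. We choose $S_1,\dots,S_t\in\mathcal F$ in turn. Let $u_i$ count the support points whose first $i$ coordinates lie in $S_1\times\dots\times S_i$.

If $u_{i-1}\ge1$, let $w(z)$ count the surviving points whose $i$-th coordinate is $z$. Lemma 6 supplies a set $A$ with $w(A)\ge a(u_{i-1})$. Put $S_i=Z\setminus A$. Then either $u_i=0$ or $u_i\le u_{i-1}-s\sqrt{u_{i-1}/m}$. In the latter case,
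$$\sqrt{u_i}\le\sqrt{u_{i-1}}-\frac{s}{2\sqrt m}.$$
Since $ts/(2\sqrt m)=\sqrt m/8\ge\sqrt{u_0}$, no point survives all $t$ steps. The resulting box has measure zero, contradicting Lemma 4(a).

Thus $|\operatorname{supp}\nu|>m/64$ always. By (8) and $m\ge\frac12t\ln N$, every valid mapping has at least $\frac3{512}\chi_f^t\,t\ln N$ codewords. This applies in particular to proper colorings of $\Gamma^{\lor t}$.

**Part (b).** For $\delta>1/72$, the claim follows from the last bound after decreasing $c$. Assume $\delta\le1/72$. Let $s$ be the largest even integer not exceeding $\ln N/(2600\delta^2)$. Then $s\ge\ln N/(5200\delta^2)$ and $\delta s\ge1$. Put $j=\lceil8\delta s\rceil$, so that $j\le9\delta s\le s/8$.

The distribution $\phi(m/2,\cdot)$ has its mode at $s/2$, where its value is at least $1/(s+1)$. For $0\le i<j$,
$$\frac{\phi(m/2,\,s/2+i+1)}{\phi(m/2,\,s/2+i)}=\frac{s/2-i}{s/2+i+1}\cdot\frac{(m-s)/2-i}{(m-s)/2+i+1}\ge\Big(1-\frac{4j}s\Big)^2 .$$
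Using $1-x\ge e^{-2x}$ for $0\le x\le1/2$, we obtain
$$\phi(m/2,\,s/2+j)\ge\frac{e^{-16j^2/s}}{s+1}\ge\frac{e^{-1296\delta^2s}}m\ge\eta .$$
By Lemma 6, for every measure on at most $m/2$ points of $Z$, some $S\in\mathcal F$ retains at most the fraction
$$1-\frac{s+2j}m\le p-\frac{4\delta}t\le p\,e^{-4\delta/t}$$
of its mass.

Now let the mapping have excess at most $\delta$. Suppose that an outcome satisfies both $\nu(Z^t)\le1+3\delta$ and $|\operatorname{supp}\nu|\le m/2$. For $i=1,\dots,t$, apply the preceding bound to the $i$-th marginal of $\nu$ restricted to the sides already chosen. This gives a box $B$ with
$$\nu(B)\le(1+3\delta)\,e^{-4\delta}\,p^t<p^t,$$
contradicting Lemma 4(a).

By Lemma 4(a) and (b), together with Markov's inequality, $\nu(Z^t)\le1+3\delta$ with probability at least $2/3$. Hence $\mathbb E|\operatorname{supp}\nu|\ge m/3$. By (8),
$$|\mathcal Y|\ge\frac m4\,\chi_f^t=ts\,\chi_f^t\ge\chi_f^t\,\frac{t\ln N}{5200\,\delta^2}.$$
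This completes the proof. ∎
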